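\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathsf{E}}
\def\Pr{\mathsf{Pr}}
\def\R{\mathbb{R}}
\def\dev#1{[\![#1]\!]}
\def\norm#1{\|#1\|}
\def\KL{\mathrm{KL}}
\def\rx{\varepsilon}
\begin{document}

\begin{center}
\Large\bf A sharp worst-case threshold for stochastic Lipschitz continuity in hidden Ising models
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An Ising model on $p$ sites, with degrees at most $\Delta$, known couplings in $[-\beta,\beta]$ and an unknown external field, is observed $N$ times in Gaussian noise. This is a case of the hidden covariate model of Chi (2010), whose bound on the stochastic Lipschitz coefficient of the log-likelihood grows with the radius of the search domain. Let $\kappa=(\Delta-1)\tanh\beta$. If $\kappa<1$, we show that the coefficient is $O(\sqrt{N\ln p})$ on all of $\R^p$. If $\kappa>1$ and the noise level is a sufficiently large constant, we construct models, with couplings of both signs, in which even the local coefficient on $[-1,1]^p$ has the trivial order $N$ for all $N\le p/(\ln p)^C$. In these models Chi's quadratic growth condition no longer yields the usual Lasso error bound, as shown by a finite search domain that omits the true parameter.
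\end{abstract}

\section{Introduction}

Error bounds for the Lasso with a nonconvex loss $\ell$ are often derived from a bound on
\begin{equation}\label{eq:coef}
\Lambda_\theta(D)=\sup_{u\in D\setminus\{\theta\}}
\frac{|(\ell(u)-\E\ell(u))-(\ell(\theta)-\E\ell(\theta))|}{\norm{u-\theta}_1},
\end{equation}
where $D\subset\R^p$ is the search domain. Following Chi \cite{chi1,chi2}, we call this the local stochastic Lipschitz coefficient. If $\ell$ is a sum of $N$ independent Lipschitz losses, the coefficient is trivially $O(N)$. The order one hopes for is $\sqrt{N\ln p}$.

Theorem 5.1 of \cite{chi2} obtains this order for likelihoods with hidden linear covariates, up to a factor that depends on the $\ell_1$ radius of $D$. The example given there is an exponentially tilted process, such as a Markov chain, observed in Gaussian noise. In that example the factor is exponential in the radius, and the cube $[-1,1]^p$ has radius $p$. We ask whether the factor can be removed when the hidden process has only local interactions.

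The multivariate comparison inequalities of \cite{chi2} have since been sharpened and extended \cite{vdg,maurer,fr}, and such inequalities have been used for uniform convergence of gradients \cite{fss}. These results are effective when each loss depends on few observed linear forms in $u$. The likelihood of a hidden process depends on all $p$ coordinates separately. In the other direction, Feldman \cite{feldman} constructed Lipschitz losses for which uniform convergence needs a sample size linear in the dimension. His losses are designed freely, with no requirement that they be likelihoods of a sparse graphical model. Neither line of work answers the question.

For binary pairwise Markov fields with degrees at most $\Delta$ and couplings bounded by $\beta$, the worst-case answer is decided by
\[
\kappa=(\Delta-1)\tanh\beta .
\]
The value $\kappa=1$ is the uniqueness threshold of the Ising model on the $\Delta$-regular tree. For $\kappa<1$, which includes all chains with bounded couplings, the radius can be removed entirely, and both points in \eqref{eq:coef} may range over $\R^p$. At $\kappa=1$ and a fixed noise level, this costs an additional term of order $\sqrt N\ln^2N$. For every $\kappa>1$ and every sufficiently large fixed noise level, there are models with couplings $\pm\beta$ in which $\Lambda_\theta([-1,1]^p)\ge cN$ as long as $N\le p/(\ln p)^C$. At such noise levels, the worst-case sample size needed for a nontrivial bound therefore jumps from $\ln p$ to nearly $p$.

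Section \ref{sec:compare} prepares a comparison inequality that can be iterated without losing a constant factor. Section \ref{sec:lip} contains the two main theorems. The upper bound applies the inequality along the recursion of Weitz \cite{weitz}, much as one peels the layers of a neural network \cite{bm}. The lower bound represents Boolean variables by the phases of random graphs, an idea from the hardness results of Sly and Sun \cite{sly,slysun}. As in \cite{feldman}, the bad parameter encodes the sample. To make a graph of bounded degree test this encoding robustly, we use a probabilistically checkable proof (PCP) of proximity \cite{dinur}. Keeping the constraint graph fixed while the constraints vary is related to the universal factor graphs of \cite{fj}. We join the random graphs by frustrated four-cycles, which transmit nothing at the true parameter but can be programmed through $u$. The proof uses no complexity assumption. Phase transitions concerning algorithms for learning fully observed Ising models are studied in \cite{bento,rv}.

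Section \ref{sec:lasso} gives the consequences for the Lasso. Three lemmas used in the construction are proved in the Appendix.

\subsection{Notation}
Write $[k]=\{1,\ldots,k\}$ and $\dev{\xi}=\xi-\E\xi$. The expectation $\E\ell(u)$ is always taken at fixed $u$, even if a random $u$ is substituted afterwards. The $\rx_i$ and $\rx_{ij}$ are independent uniform signs. For bounded functions $f_1,\ldots,f_N$ on a common set, put
\[
R(f_i)=\E\sup_u\sum_{i\le N}\rx_if_i(u).
\]
This quantity is nonnegative and subadditive. Functions on $\{\pm1\}^2$ are identified with their multilinear extensions to $\R^2$.

\section{Comparison inequalities}\label{sec:compare}

The first lemma is the expectation form of \cite[Theorem 2.1]{chi2} without the vanishing condition. Its proof is the usual induction, as in \cite{lt,maurer}. We include it because the constant must be exactly $1$ to reach the threshold.

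\begin{lemma}\label{l:compare}
Let $f_i$ and $g_{ij}$, $i\le N$, $j\le k$, be bounded functions on a set, such that $|f_i(u)-f_i(v)|\le\max_j|g_{ij}(u)-g_{ij}(v)|$ for all $i,u,v$. Then $R(f_i)\le\sum_{j\le k}R(g_{ij})$.
\end{lemma}

\begin{lemma}\label{l:step}
Let $\varphi\in C^1(\R)$, with $|\varphi'|$ even, integrable and nonincreasing on $[0,\infty)$. Let $z_i:\R^p\to[-B,B]$, $y_i\in\R$, $t\in[p]$, and $V\ge2B|\varphi'(0)|+\int|\varphi'|$. Then for every $\eta>0$,
\[
R\big(\varphi(u_t+y_i+z_i(u))\big)\le(1+\eta)|\varphi'(0)|R(z_i)+(1+1/\eta)V\sqrt N .
\]
\end{lemma}

\subsection{Proofs}
\begin{proof}[Proof of Lemma \ref{l:compare}]
For any bounded function $A$,
\begin{align*}
2\E\sup(A+\rx_if_i)&=\sup_{u,v}\,[A(u)+A(v)+f_i(u)-f_i(v)]\\
&\le\max_j\sup_{u,v}\,[A(u)+A(v)+|g_{ij}(u)-g_{ij}(v)|]\\
&=2\max_j\E\sup(A+\rx_{ij}g_{ij})
\le2\E\sup\Big(A+\sum_j\rx_{ij}g_{ij}\Big).
\end{align*}
The last line uses the symmetry in $u,v$ and Jensen's inequality. Apply this for each $i$ in turn, conditionally on the other signs, and split the final supremum over $j$.
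\end{proof}

\begin{proof}[Proof of Lemma \ref{l:step}]
The function $F(x)=\int_{-\infty}^x\sup_{|z|\le B}|\varphi'(s+z)|\,ds$ is nondecreasing with values in $[0,V]$. For $|z|,|z'|\le B$,
\begin{align*}
|\varphi(x+z)-\varphi(x'+z')|&\le|\varphi'(0)||z-z'|+|F(x)-F(x')|\\
&\le\max\big\{(1+\eta)|\varphi'(0)||z-z'|,\ (1+1/\eta)|F(x)-F(x')|\big\}.
\end{align*}
By Lemma \ref{l:compare}, it remains to show $R(F(u_t+y_i))\le V\sqrt N$. Order the $y_i$ decreasingly, so that each set $\{i:F(u_t+y_i)>s\}$ is an initial segment. Integrating over $s\in[0,V]$ and using the reflection principle,
\[
R(F(u_t+y_i))\le V\,\E\max_{0\le k\le N}\sum_{i\le k}\rx_i\le V\,\E\Big|\sum_{i\le N}\rx_i\Big|\le V\sqrt N.\qedhere
\]
\end{proof}

\section{Stochastic Lipschitz conditions for hidden Ising models}\label{sec:lip}

Fix an integer $\Delta\ge2$ and $\beta,\sigma>0$.

\begin{assumption}\label{a:model}
$G$ is a simple graph on $[p]$ with degrees at most $\Delta$ and known couplings $J_{st}\in[-\beta,\beta]$ on its edges. For $u\in\R^p$,
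\[
\pi_u(z)=\frac1{Z_G(u)}\exp\Big\{\sum_{st\in G}J_{st}z_sz_t+u^\top z\Big\},\qquad z\in\{\pm1\}^p.
\]
The pairs $(\omega_i,Y_i)$, $i\le N$, are i.i.d., with $\omega_i\sim\pi_\theta$ and $Y_i\mid\omega_i\sim N(\omega_i,\sigma^2I)$. Only the $Y_i$ are observed.
\end{assumption}

Up to an affine relabeling of the alphabet, this is the two-letter case of the example in \cite[Section 5]{chi2}, with an Ising baseline $\pi_0$. Let $P_u$ and $f_u$ be the law and density of one observation under $u$. We also write $P_u$ for the joint law with the hidden spins. Put
\[
\ell(u)=-\sum_{i\le N}\ln f_u(Y_i),\qquad
\Lambda=\sup_{u\ne v\in\R^p}\frac{|\dev{\ell(u)-\ell(v)}|}{\norm{u-v}_1}.
\]
Then $\Lambda_\theta(D)\le\Lambda$ for every $D$. Define
\[
\phi_J(x)=\frac12\ln\frac{\cosh(x+J)}{\cosh(x-J)},\qquad\text{so that}\qquad
\phi_J'(x)=\frac{\sinh2J}{\cosh2J+\cosh2x}.
\]
For $|J|\le\beta$ we have $|\phi_J|\le\beta$ and $|\phi_J'|\le\phi_\beta'\le\phi_\beta'(0)=\tanh\beta$. Also $\int\phi_\beta'=2\beta$. With $g\sim N(0,1)$, let
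\[
\kappa_\sigma=(\Delta-1)\E\phi_\beta'(g/\sigma).
\]
Thus $0<\kappa_\sigma<\kappa$ and $\kappa_\sigma\le(\Delta-1)\beta\sigma$.

\begin{theorem}[Continuity on the whole space]\label{t:upper}
Under Assumption \ref{a:model}, let $\theta\in\R^p$ and $q\in(0,1)$.
\begin{itemize}
\item[1)] If $\kappa<1$, then with probability at least $1-q$,
\[
\Lambda\le M_q:=\sqrt{2N\ln(2p/q)}+\frac{28\Delta V\sqrt N}{(1-\kappa)^2},\qquad V=2(\Delta+1)\beta+2.
\]
\item[2)] If $\kappa_\sigma<1\le\kappa$, then with probability at least $1-q$,
\[
\Lambda\le\sqrt{2N\ln(2p/q)}+C'N^\alpha\ln^2(2N),\qquad
\alpha=\frac12+\frac{\ln\kappa}{2\ln(\kappa/\kappa_\sigma)}<1,
\]
where $C'$ depends only on $\Delta,\beta,\sigma$. In particular, $\alpha=1/2$ if $\kappa=1$.
\end{itemize}
\end{theorem}

\begin{theorem}[Failure of local continuity]\label{t:lower}
There is a universal constant $C$ with the following property. If $\kappa>1$, there are $c,\sigma_0>0$, depending only on $\Delta$ and $\beta$, such that for every $\sigma\ge\sigma_0$ and $p\ge p_0(\Delta,\beta,\sigma)$, some model satisfying Assumption \ref{a:model}, with couplings $\pm\beta$ and $\theta=0$, has
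\[
\Pr\big\{\Lambda_0([-1,1]^p)\ge cN\big\}\ge1-1/p\qquad\text{for every }1\le N\le p/(\ln p)^C.
\]
\end{theorem}

Consequently, $\kappa\le1$ is necessary and sufficient for $\Lambda/N$ to tend to $0$ in probability, at every fixed noise level, along all sequences of models with $N\to\infty$ and $\ln p=o(N)$. Part 2) of Theorem \ref{t:upper} also shows that Theorem \ref{t:lower} needs a lower bound on $\sigma$. Our construction uses negative couplings, and we do not know whether a ferromagnetic example exists.

The order $\sqrt{N\ln p}$ in part 1) cannot be improved for fixed $\sigma$ and $\ln p\le N$. On the empty graph with $\theta=0$, the local coefficient is at least $\max_t|\sum_i\tanh(Y_{it}/\sigma^2)|$, a maximum of $p$ independent sums. The range of $N$ in Theorem \ref{t:lower} is optimal up to the power of $\ln p$. Indeed, the functions $\tanh x_{G,t}$ in \eqref{eq:score} below are $1$-Lipschitz in $\ell_1$, since their partial derivatives are covariances of signs. Hoeffding's inequality on a grid of mesh $1/(pN)$ then gives $\Lambda_0([-1,1]^p)=O_P(\sqrt{Np\ln(2pN)})$ in every model.

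\subsection{Proof of Theorem \ref{t:upper}}

\paragraph{\it Step 1.} Let $x_{G,t}(h)=\frac12\ln[\pi_h(z_t=1)/\pi_h(z_t=-1)]$, so that $\partial_t\ln Z_G=\tanh x_{G,t}$. Up to a factor free of $u$, $f_u(y)$ equals $Z_G(u+y/\sigma^2)/Z_G(u)$. Integrating the gradient along segments gives
\begin{equation}\label{eq:score}
\Lambda\le\max_{t,\pm}W_t^\pm,\qquad
W_t^\pm=\sup_{u\in\R^p}\ \pm\sum_{i\le N}\dev{\tanh x_{G,t}(u+Y_i/\sigma^2)}.
\end{equation}
Changing one $Y_i$ changes $W_t^\pm$ by at most $2$. By the bounded differences inequality, with probability at least $1-q$,
\[
\Lambda\le\max_{t,\pm}\E W_t^\pm+\sqrt{2N\ln(2p/q)}.
\]

To bound the expectations we use Weitz's recursion. Let $w_1,\ldots,w_k$ be the neighbors of $t$. Put $J_j=J_{tw_j}$ and $c_j=\sum_{l<j}J_le_{w_l}-\sum_{l>j}J_le_{w_l}$, where the $e_w$ are coordinate vectors. By telescoping,
\[
e^{2x_{G,t}(h)}=e^{2h_t}\prod_{j\le k}\frac{Z_{G-t}(h+c_j+J_je_{w_j})}{Z_{G-t}(h+c_j-J_je_{w_j})},
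\]
where deleted coordinates of $h$ are ignored. That is,
\begin{equation}\label{eq:weitz}
x_{G,t}(h)=h_t+\sum_{j\le k}\phi_{J_j}\big(x_{G-t,w_j}(h+c_j)\big).
\end{equation}
Each $w_j$ has degree at most $\Delta-1$ in $G-t$.

Set $x^{0,\pm}_{G,t}(h)=h_t\pm\Delta\beta$. For $d\ge1$, define $x^{d,\pm}_{G,t}$ by the right side of \eqref{eq:weitz}, with $x$ replaced by $x^{d-1,\pm}$ if $J_j\ge0$ and by $x^{d-1,\mp}$ otherwise. By induction, $x^{d,-}\le x\le x^{d,+}$. Moreover, $x_{G,t}^{d,\pm}(h)-h_t$ is bounded by $\Delta\beta$ in absolute value and does not depend on $h_t$.

\paragraph{\it Step 2.} Let $r_d$ be the supremum of $R(\phi_J(x^{d,\pm}_{G,t}(u+y_i)))$ over both signs, $|J|\le\beta$, all graphs and couplings as in Assumption \ref{a:model}, all $t$ of degree at most $\Delta-1$, and all vectors $y_i$. Put $r_{-1}=0$. By Lemma \ref{l:step} with $B=\Delta\beta$, for every $\eta>0$,
\begin{equation}\label{eq:rd}
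r_d\le(1+\eta)\kappa r_{d-1}+(1+1/\eta)V\sqrt N .
\end{equation}
For any vertex $t$, the same lemma with $\eta=1$ gives
\[
R\big(\tanh x^{d,\pm}_{G,t}(u+y_i)\big)\le2\Delta r_{d-1}+2V\sqrt N.
\]

Next, let $b_d$ be the supremum of $\E[x^{d,+}_{G,t}(h)-x^{d,-}_{G,t}(h)]$ over the same graphs, over $t$ of degree at most $\Delta-1$, and over Gaussian $h$ with covariance $\sigma^{-2}I$ and arbitrary mean. A convolution of even unimodal functions is largest at $0$. Hence, for constants $z^-\le z^+$,
\[
\E|\phi_J(h_w+z^+)-\phi_J(h_w+z^-)|\le(z^+-z^-)\,\E\phi'_\beta(g/\sigma).
\]
Apply this to the $j$th term of the recursion, conditionally on all coordinates except $h_{w_j}$. We get $b_d\le\kappa_\sigma b_{d-1}$, with $b_0=2\Delta\beta$. At a vertex of degree $\Delta$, the bound is multiplied by $\Delta/(\Delta-1)\le2$.

Given $\omega_i$, the vector $u+Y_i/\sigma^2$ is Gaussian with covariance $\sigma^{-2}I$. Also
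\[
\pm\dev{\tanh x}\le\pm\dev{\tanh x^{d,\pm}}+\E(x^{d,+}-x^{d,-}).
\]
Symmetrization therefore yields, for $d\ge1$,
\[
\E W_t^\pm\le4\Delta r_{d-1}+4V\sqrt N+4\Delta\beta\kappa_\sigma^dN .
\]

If $\kappa<1$, take $\eta=(1-\kappa)/2$ in \eqref{eq:rd}. Then $(1+\eta)\kappa\le1-\eta$, so $r_d\le6V\sqrt N/(1-\kappa)^2$ for all $d$. Letting $d\to\infty$ proves 1). If $\kappa\ge1$, using $\eta=1/d$ at every level gives $r_{d-1}\le e\,d(d+1)\kappa^dV\sqrt N$. The choice $d=1+\lfloor\ln N/(2\ln(\kappa/\kappa_\sigma))\rfloor$ proves 2). \qed

\subsection{Preliminaries for the lower bound}

Assume $\kappa>1$, so that $\Delta\ge3$. The construction has three ingredients. The first is a fixed constraint graph that can test membership in any list of strings. Say that $b\in\{\pm1\}^K$ is \emph{far} from a list if it differs from every member in at least $K/4$ places.

\begin{lemma}\label{l:pcp}
There are universal constants $\rho\in(0,1)$ and $C_0$ with the following property. For large $n$ and $K=\lceil16\ln n\rceil$, there is a loopless multigraph $\Gamma$ with $M$ edges, $n\le M\le n(\ln n)^{C_0}$. Its vertex set $\mathcal V$ contains $[K]$, has at most $3M$ elements, and has no isolated vertex outside $[K]$. For every list $\mathbf b=(b_1,\ldots,b_n)$ in $\{\pm1\}^K$, there are $\psi_e:\{\pm1\}^2\to[-1,1]$ such that
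\[
Q(s)=\sum_{e=vw}\psi_e(s_v,s_w),\qquad s\in\{\pm1\}^{\mathcal V},
\]
has these properties: $Q\ge0$; each $b_i$ extends to a zero of $Q$; and $Q(s)\ge\rho M$ whenever $s_{[K]}$ is far from $\mathbf b$.
\end{lemma}

The second ingredient stores one bit. A \emph{gadget} is a simple graph with all couplings $\beta$ and some unpaired half-edges, called \emph{ports}, in which every degree is at most $\Delta$ when ports are counted. The spin of a port is the spin of its vertex. Let $\bar z$ denote the average spin of the ports.

\begin{lemma}\label{l:gadget}
There is $a=a(\Delta,\beta)\in(0,1)$ with the following property. For each $\delta>0$ there are $c_1,C_1>0$ such that, for every large even $r$, some gadget with $r$ ports and at most $C_1r$ vertices satisfies, at zero field,
\[
\Pr\big\{\big||\bar z|-a\big|>\delta\big\}\le e^{-c_1r}.
\]
\end{lemma}

The third ingredient is a switch. A \emph{link} between ports at vertices $x$ and $y$ consists of four new vertices $x',y',w_+,w_-$. The edges $xx'$, $yy'$, $x'w_+$, $y'w_+$, $x'w_-$ have coupling $\beta$, and the edge $y'w_-$ has coupling $-\beta$. The new vertices have degree at most $3$. Given fields on them, summing the Gibbs weight of the link over their spins leaves a function of $(z_x,z_y)$, the \emph{link factor}.

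\begin{lemma}\label{l:link}
At zero field the link factor is constant. There is $\eta_0=\eta_0(\beta)>0$ such that for every $\psi:\{\pm1\}^2\to[-\eta_0,\eta_0]$, some fields in $[-1,1]$ on the four new vertices make the link factor proportional to $e^\psi$.
\end{lemma}

\subsection{Proof of Theorem \ref{t:lower}}

Each hidden configuration will carry a uniformly random label in $\{\pm1\}^K$. For every list of labels we construct a parameter that suppresses the labels far from the list. This parameter fits the population badly. When the list consists of the labels in the sample, it fits the sample much better.

Let $\gamma=\rho/24$ and $\delta=a^2\gamma/20$, and take $c_1,C_1$ from Lemma \ref{l:gadget}. Set
\[
c_2=\tfrac12\min\Big\{c_1\delta,\frac{\gamma^2a^4}{1024}\Big\},\qquad
\eta=a^2\min\{\eta_0,c_2/2\},\qquad
\sigma_0^2=\frac{4(2C_1+4)}{\gamma\eta}.
\]
These constants depend only on $\Delta$ and $\beta$. Fix $\sigma\ge\sigma_0$. Let $C=C_0+4$ and $n=\lfloor p/(\ln p)^C\rfloor$, take $K,\Gamma,M$ from Lemma \ref{l:pcp}, and put
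\[
m=2\lceil\ln n\rceil,\qquad L=mM,\qquad\Theta=\eta L.
\]
Note that $K$, $n$ and $M$ are all $o(\Theta)$. All estimates below are for sufficiently large $p$ and are uniform in the list $\mathbf b$.

\paragraph{\it Step 1: the graph.} Replace each $v\in\mathcal V\setminus[K]$ by a gadget with $m\deg v$ ports. Replace each $v\in[K]$ by a \emph{large} gadget with $mL$ ports. Replace each edge $vw$ of $\Gamma$ by $m$ links between the gadgets of $v$ and $w$, using no port twice. There are $L$ links, and at most $(2C_1+4)L$ vertices lie outside the large gadgets. The total number of vertices is $O(KmL)=o(p)$. Add isolated vertices to reach $p$. They will receive zero field and cancel from all likelihood ratios, so we ignore them in this proof.

By Lemma \ref{l:link}, the law $\mu$ of the gadget spins $z$ under $\pi_0$ is the product of the zero-field gadget laws. Let the \emph{phase} $s_v$ be the sign of the port average $\bar z_v$, with ties decided by the spin of a fixed vertex of the gadget. Under $\mu$ the phases are independent uniform signs. Call $b=s_{[K]}$ the \emph{label}.

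For a link $l$ belonging to $e=vw$, let $z_l$ and $z_l'$ be the spins of its ports in $v$ and $w$. Define
\[
U(z)=\sum_{e=vw}\Big(\Big|\sum_{l\in e}\Big(\frac{z_l}a-s_v\Big)\Big|
+\Big|\sum_{l\in e}\Big(\frac{z'_l}a-s_w\Big)\Big|
+\Big|\sum_{l\in e}\Big(\frac{z_lz'_l}{a^2}-s_vs_w\Big)\Big|\Big).
\]
We claim that ports can be assigned to links so that
\begin{equation}\label{eq:good}
\mu\{U>\gamma L\}\le e^{-c_2L}.
\end{equation}

Assign them by independent uniformly random injections, one for each gadget. Fix $z$ and let $d_v=|\bar z_v-as_v|\le1$. For distinct $l,l'\in e$, sampling without replacement gives $\bar z_v^2-1/(m-1)\le\E z_lz_{l'}\le\bar z_v^2$, and likewise at $w$. Hence $\sum_{l\in e}z_l$, $\sum_{l\in e}z'_l$ and $\sum_{l\in e}z_lz'_l$ have means $m\bar z_v$, $m\bar z_w$ and $m\bar z_v\bar z_w$, and variances at most $m$, $m$ and $3m$. Averaging over assignments,
\[
\E U(z)\le a^{-2}\Big(4M\sqrt m+2m\sum_vd_v\deg v\Big).
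\]

Suppose the vertices with $d_v>\delta$ have total degree at most $\delta M$. By Lemma \ref{l:gadget} and a union bound over subsets of $\mathcal V$, this fails with $\mu$-probability at most $2^{3M}e^{-c_1\delta L}$. When it holds, $\sum_vd_v\deg v\le3\delta M$, so $\E U(z)\le\gamma L/2$.

Exchanging two ports of a gadget changes $U(z)$ by at most $8/a^2$. Reveal the ports of the $2L$ link ends one at a time. By Azuma's inequality, $U(z)$ exceeds its mean by more than $\gamma L/2$ with probability at most $e^{-\gamma^2a^4L/1024}$. Thus the average of $\mu\{U>\gamma L\}$ over assignments is at most $(2^{3M}+1)e^{-2c_2L}\le e^{-c_2L}$. Fix an assignment satisfying \eqref{eq:good}. The model is now fixed.

\paragraph{\it Step 2: a parameter for each list.} Given $\mathbf b$, take $\psi_e$ and $Q$ from Lemma \ref{l:pcp} and let
\[
\tilde Q(z)=\sum_e\sum_{l\in e}\psi_e(z_l/a,z_l'/a).
\]
Each summand is at most $a^{-2}$ in absolute value, because $\sum_{s=\pm1}|1+s/a|/2=1/a$. The multilinear coefficients of $\psi_e$ lie in $[-1,1]$. Hence
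\begin{equation}\label{eq:approx}
|\tilde Q|\le L/a^2,\qquad|\tilde Q(z)-mQ(s)|\le U(z).
\end{equation}
By Lemma \ref{l:link}, there is $u=u(\mathbf b)\in[-1,1]^p$, supported on the $4L$ link vertices, under which the gadget spins have law
\[
\mu_u=\mu\,e^{-\eta\tilde Q}/Z_*,\qquad Z_*=\E_\mu e^{-\eta\tilde Q}.
\]
The event $\{U>\gamma L\}$ contributes at most $e^{-c_2L+\Theta/a^2}\le e^{-\Theta}$ to $Z_*$. Since $Q\ge0$ and $\mu\{Q(s)=0\}\ge2^{-3M}$, \eqref{eq:good} and \eqref{eq:approx} give
\begin{equation}\label{eq:Z}
e^{-2\gamma\Theta}\le Z_*\le e^{2\gamma\Theta}.
\end{equation}

\paragraph{\it Step 3: the expected loss is large.} By Lemma \ref{l:pcp}, \eqref{eq:approx} and \eqref{eq:Z},
\[
\mu_u\{b\text{ is far from }\mathbf b\}\le e^{2\gamma\Theta}\big(e^{-(\rho-\gamma)\Theta}+e^{-\Theta}\big)\le2e^{-21\gamma\Theta}.
\]
Under $\mu$, Hoeffding's inequality shows that $b$ is far from $\mathbf b$ with probability at least $1-ne^{-K/8}\ge1-1/n$.

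The label can be read from the observation. For $v\in[K]$, let $\hat b_v$ be the sign of the sum of the observed values over the $mL$ ports of gadget $v$. The noise in this sum is Gaussian with variance at most $\Delta\sigma^2mL$. Since $\delta\le a/2$,
\[
P_0\{\hat b\ne b\}\le K\big(e^{-c_1mL}+e^{-a^2mL/(8\Delta\sigma^2)}\big).
\]
This event involves only the gadget spins and the noise, and $\mu_u\le e^{2\Theta/a^2}\mu$. As $m\to\infty$, its probability is at most $e^{-\Theta}$ under both $P_0$ and $P_u$.

The observable event $B=\{\hat b\text{ is far from }\mathbf b\}$ therefore has $P_0(B)\ge1-2/n$ and $P_u(B)\le3e^{-21\gamma\Theta}$. By data processing, $\KL(f_0\|f_u)\ge P_0(B)\ln(1/P_u(B))-\ln2$. So for every list,
\begin{equation}\label{eq:pop}
\E\ell(u(\mathbf b))-\E\ell(0)\ge20\gamma\Theta N .
\end{equation}

\paragraph{\it Step 4: the empirical loss is small.} Let $\zeta$ denote the spins of the large gadgets. It determines the label $b(\zeta)$. Define
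\[
\mathcal T=\big\{\zeta:\mu(U>\gamma L\mid\zeta)\le2^{-3M-1}\big\}.
\]
By \eqref{eq:good} and Markov's inequality, $\mu(\zeta\notin\mathcal T)\le e^{-c_2L/2}$.

Suppose $\zeta\in\mathcal T$ and $b(\zeta)$ belongs to $\mathbf b$. Given $\zeta$, the other phases are uniform, so $Q(s)=0$ and $U\le\gamma L$ hold together with conditional probability at least $2^{-3M-1}$. By \eqref{eq:approx} and \eqref{eq:Z},
\begin{equation}\label{eq:dom}
\mu_u(\zeta)\ge2^{-3M-1}e^{-3\gamma\Theta}\mu(\zeta)\ge e^{-4\gamma\Theta}\mu(\zeta).
\end{equation}

Let $A=\{y:f_u(y)<e^{-8\gamma\Theta}f_0(y)\}$, so that $P_u(A)\le e^{-8\gamma\Theta}$. If two full configurations $\omega,\omega'$ agree on the large gadgets, then $\norm{\omega-\omega'}_2^2\le4(2C_1+4)L\le\sigma^2\gamma\Theta$. The Cauchy--Schwarz inequality for the two Gaussian laws gives
\[
\Pr(A\mid\omega)^2\le e^{\norm{\omega-\omega'}_2^2/\sigma^2}\Pr(A\mid\omega')\le e^{\gamma\Theta}\Pr(A\mid\omega').
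\]
This holds for all such pairs, so $P_0(A\mid\zeta)^2\le e^{\gamma\Theta}P_u(A\mid\zeta)$. For a member $b_i$ of the list, Cauchy--Schwarz and \eqref{eq:dom} now yield
\[
P_0(A,\ \zeta\in\mathcal T,\ b=b_i)^2\le\sum_{\zeta\in\mathcal T,\ b(\zeta)=b_i}\mu(\zeta)P_0(A\mid\zeta)^2
\le e^{5\gamma\Theta}P_u(A)\le e^{-3\gamma\Theta}.
\]
Consequently,
\[
P_0(A\mid b=b_i)\le2^K\big(e^{-\gamma\Theta}+e^{-c_2L/2}\big)\le e^{-2n}.
\]

Finally, let $N\le n$. Let $\mathbf b$ list the labels of $\omega_1,\ldots,\omega_N$, padded with copies of the first. Conditionally on these labels, $u(\mathbf b)$ is fixed and $Y_i$ has law $P_0(\cdot\mid b=b_i)$. So with probability at least $1-e^{-n}$, no $Y_i$ lies in $A$, and then
\begin{equation}\label{eq:emp}
\ell(u(\mathbf b))-\ell(0)\le8\gamma\Theta N .
\end{equation}
By \eqref{eq:pop}, $u(\mathbf b)\ne0$. Since $\norm{u(\mathbf b)}_1\le4L$, \eqref{eq:pop} and \eqref{eq:emp} give
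\[
\Lambda_0([-1,1]^p)\ge\frac{12\gamma\Theta N}{4L}=3\gamma\eta N .
\]
This proves the theorem with $c=3\gamma\eta$. \qed

\section{Lasso for hidden Ising models}\label{sec:lasso}

For a compact set $D\subset\R^p$ and $\lambda\ge0$, let $\hat\theta$ be any minimizer of $\ell(u)+\lambda\norm u_1$ over $D$. Proposition 5.2 of \cite{chi2} bounds its distance to a target $\theta^*\in D$ under two conditions. One is a bound on $\Lambda_{\theta^*}(D)$. The other is quadratic growth of the expected loss,
\begin{equation}\label{eq:margin}
\E\ell(u)-\E\ell(\theta^*)\ge c_0N\norm{u-\theta^*}_2^2,\qquad u\in D.
\end{equation}
Here $\theta^*$ is the best approximation in $D$ to the true parameter, in the sense of Kullback--Leibler divergence. Let $S$ be the number of its nonzero coordinates. Below the threshold, \eqref{eq:margin} alone gives an error of order $\sqrt{S\ln p/N}$. Above the threshold it does not.

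\begin{theorem}\label{t:lasso}
1) Under Assumption \ref{a:model}, suppose $\kappa<1$ and \eqref{eq:margin} holds. With $\lambda=M_q$ from Theorem \ref{t:upper}, with probability at least $1-q$,
\[
\norm{\hat\theta-\theta^*}_2\le\frac{2M_q\sqrt S}{c_0N}.
\]

2) Suppose $\kappa>1$, $\sigma\ge\sigma_0$, and $p$ is sufficiently large. In the model of Theorem \ref{t:lower}, there are a finite set $D\subset[-1,1]^p\setminus\{0\}$ and $\theta^*\in D$ satisfying \eqref{eq:margin}, with $S=o(p)$ and $c_0=c_0(\Delta,\beta,\sigma)>0$, such that for every $N\le p/(\ln p)^C$, with probability at least $1-1/p$,
\[
\norm{\hat\theta-\theta^*}_2\ge\norm{\theta^*}_2=c\sqrt S\qquad\text{for all }\lambda\ge0 .
\]
\end{theorem}

In part 2) the domain omits the true parameter and $S$ exceeds $N$. The contrast is in the relative error, which the rate in part 1) would make $O(\sqrt{\ln p/N})$. We do not claim that the Lasso fails when $D$ contains the true parameter. In that case one-sided likelihood ratio arguments \cite{barron} are available, and they do not require a bound on \eqref{eq:coef}.

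\subsection{Proof of Theorem \ref{t:lasso}}
For 1), put $v=\hat\theta-\theta^*$. On the event $\Lambda\le M_q$, the definition of $\hat\theta$ gives
\[
c_0N\norm v_2^2\le M_q\big(\norm v_1+\norm{\theta^*}_1-\norm{\hat\theta}_1\big)\le2M_q\sqrt S\norm v_2 .
\]

For 2), keep the notation of the proof of Theorem \ref{t:lower}, with $c=3\gamma\eta<1$. Let $d=\KL(f_0\|f_c)$ in the model with a single site. By data processing, $0<d\le\ln\cosh c\le c^2/2$. Let $S=\lceil12\gamma\Theta/d\rceil$, which is $O(L)=o(p)$. Let $\theta^*$ equal $c$ on $S$ of the added isolated vertices and $0$ elsewhere. Let $D$ consist of $\theta^*$ and all the $u(\mathbf b)$.

We have $\E\ell(\theta^*)-\E\ell(0)=NSd\in[12\gamma\Theta N,13\gamma\Theta N]$. By \eqref{eq:pop}, the left side of \eqref{eq:margin} is at least $7\gamma\Theta N$ for $u=u(\mathbf b)$. Since $\norm{u(\mathbf b)-\theta^*}_2^2\le4L+S=O(\Theta)$, \eqref{eq:margin} holds with $c_0$ independent of $p$ and $N$.

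The variable $\ell(\theta^*)-\ell(0)$ is a sum of $NS$ independent terms in $[-2,2]$. By Hoeffding's inequality, it is at least $9\gamma\Theta N$ with probability at least $1-e^{-n}$. Together with \eqref{eq:emp}, this gives $\ell(u(\mathbf b))<\ell(\theta^*)$ for the list of sample labels. Also
\[
\norm{\theta^*}_1=cS\ge24\gamma\Theta/c=8L>\norm{u(\mathbf b)}_1.
\]
So $\theta^*$ is not a minimizer for any $\lambda\ge0$. Every other point of $D$ vanishes on the support of $\theta^*$, which proves the claim. \qed

\section*{Appendix: proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{l:pcp}]
We use two published results. Circuits have fan-in two, and their size includes the inputs.

(a) There are binary codes with message length $k$, block length $O(k)$, relative distance at least a universal positive constant, and encoding circuits of size $O(k)$ \cite{spielman}.

(b) There is a universal $\rho_0>0$ such that every satisfiable circuit of size $k$ has an associated 3-CNF formula with $k(\ln k)^{O(1)}$ clauses, in its inputs and auxiliary variables, with the following properties. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance $d$ from the accepted set, every extension violates at least a fraction $\rho_0d$ of the clauses. This is the quasilinear assignment tester of \cite[Section 9]{dinur}, which builds on \cite{bs}; see also \cite{gm}. It is stated there for constraints over a constant alphabet, each of which can be rewritten as a bounded number of clauses.

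Take a code $\mathrm{Enc}$ from (a) for lists, so that $k=nK$. By prepending the message and padding, we may assume that each codeword starts with its message and that the block length $l$ is a multiple of $K$. Consider the circuit on $(x,y)\in\{\pm1\}^{2l}$ that accepts exactly when $x$ encodes a list and $y$ consists of $l/K$ copies of one member of that list. It has size $O(nK)$. If $b$ is far from $\mathbf b$, then $(\mathrm{Enc}(\mathbf b),b,\ldots,b)$ has relative distance at least a universal constant from the accepted set. Indeed, an accepted input either has a different codeword or differs in a quarter of the coordinates of $y$.

Apply (b), and repeat the whole formula if needed so that it has at least $n$ clauses. Identify the $l/K$ copies of each coordinate of $b$, and index the resulting variables by $[K]$. Add two new variables for each clause. Let $\mathcal V$ consist of $[K]$, the auxiliary variables that occur in the formula, and the new variables. For each clause, add an edge between every two of its distinct variables in $\mathcal V$, including its two new ones. Each clause gives between $1$ and $10$ edges. This defines $\Gamma$, with the stated size, independently of $\mathbf b$.

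Given $\mathbf b$, substitute $x=\mathrm{Enc}(\mathbf b)$. Code the literals $l_1,l_2,l_3$ of a clause and its new variables $\xi_1,\xi_2$ by $0$ and $1$, and consider
\[
(l_1+l_2+l_3-1-\xi_1-\xi_2)^2.
\]
This vanishes for some $\xi_1,\xi_2$ if the clause is satisfied, and is at least $1$ otherwise. It is a quadratic polynomial with bounded coefficients, hence a sum of bounded functions on the edges of the clause. Sum over the clauses and divide by a universal constant to obtain $Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gadget}]
Take $k$ vertices with $\Delta$ half-edges each, with $k$ even, and put $T=\Delta k$. Order the half-edges uniformly at random. Declare the first $r$ to be ports and pair the rest consecutively. We choose $k$ so that $r/T\to\alpha$, for a small $\alpha>0$ fixed below.

The type $(y,\nu)$ of a spin configuration consists of the port average $y$ and the empirical law $\nu$ on $\{\pm1\}^2$ of the pairs. Let $H$ denote entropy, and let $H(x)$ be the entropy of a sign with mean $x$. For a fixed configuration with mean $x$, the spins read along the random order form a uniform sequence with mean $x$. By counting sequences, the expected contribution of an attainable type to the partition function is $\exp\{T\Psi_{r/T}(y,\nu)+O(\ln T)\}$, where
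\begin{gather*}
\Psi_\alpha(y,\nu)=\alpha H(y)+\frac{1-\alpha}2\big(H(\nu)+\beta\E_\nu zz'\big)-\Big(1-\frac1\Delta\Big)H(x),\\
x=\alpha y+(1-\alpha)\E_\nu(z+z')/2 .
\end{gather*}
There are polynomially many types. The attainable ones are $O(1/T)$-dense, because any sequence becomes attainable after at most $\Delta$ sign changes.

We next locate the maximizers of $\Psi_\alpha$. Write $\phi=\phi_\beta$. The law $\nu_h\propto e^{\beta zz'+h(z+z')}$ has $\E_{\nu_h}z=\tanh(h+\phi(h))$. Given $x\in(-1,1)$, let $h$ be the unique solution of
\begin{equation}\label{eq:h}
x=\alpha\tanh h+(1-\alpha)\tanh(h+\phi(h)).
\end{equation}
By the Gibbs variational principle, $\Psi_\alpha+(1-1/\Delta)H(x)+hx$ is maximized over all $(y,\nu)$ at $(\tanh h,\nu_h)$. So this point maximizes $\Psi_\alpha$ among points with the given $x$, and it does so uniquely if $0<\alpha<1$.

For $\alpha=0$, the maximum at given $x$ is an even continuous function on $[-1,1]$. Its derivative in $x$ is
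\[
-h+(1-1/\Delta)\operatorname{artanh}x=\big[(\Delta-1)\phi(h)-h\big]/\Delta .
\]
The function $\phi$ is bounded and strictly concave on $[0,\infty)$, with $\phi(0)=0$ and $(\Delta-1)\phi'(0)=\kappa>1$. Hence there is $h_*>0$ such that this derivative is positive for $0<h<h_*$ and negative for $h>h_*$. All maximizers of $\Psi_0$ thus have $|x|=\tanh(h_*+\phi(h_*))$.

Put $a=\tanh h_*$. As $\alpha\to0$, $\Psi_\alpha\to\Psi_0$ uniformly. So at the maximizers of $\Psi_\alpha$, $|x|$ tends to the value just found, and \eqref{eq:h} gives $|h|\to h_*$ and $|y|\to a$. Fix $\alpha\in(0,1)$ such that all maximizers have $||y|-a|<\delta$. Let $Z$ be the partition function and $Z'$ its part from $||y|-a|>\delta$. By compactness, there is $c_1>0$ such that $\E Z'\le e^{-2c_1T}\E Z$ for large $r$.

It remains to make the graph simple. Let $X$ count the pairs that form a loop or repeat an earlier edge. While at least $\sqrt T$ half-edges remain, the next pair does so with conditional probability at most $\Delta^2/\sqrt T$. With $j=\lceil T/\sqrt{\ln T}\rceil$,
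\[
\Pr\{X>j+\sqrt T\}\le2^T(\Delta^2/\sqrt T)^j,
\]
which decays faster than any exponential in $T$. As $|\ln Z|=O(T)$, the complementary event carries at least half of $\E Z$. So some ordering has both $X\le j+\sqrt T=o(T)$ and $Z'\le2e^{-2c_1T}Z$. Deleting those $X$ edges changes every weight by a factor $e^{o(T)}$, and gives the required gadget.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:link}]
Let $\xi,\xi'$ be the spins at $x',y'$, and let $h_\pm$ be the fields at $w_\pm$. Summing over the spins at $w_\pm$ gives
\[
4\cosh\big(h_++\beta(\xi+\xi')\big)\cosh\big(h_-+\beta(\xi-\xi')\big).
\]
Since $\cosh(\beta(\xi+\xi'))\cosh(\beta(\xi-\xi'))=\cosh2\beta$ for all $\xi,\xi'$, this is proportional to
\[
\Big(1+t_+\frac{\xi+\xi'}2\Big)\Big(1+t_-\frac{\xi-\xi'}2\Big),\qquad t_\pm=\tanh(2\beta)\tanh h_\pm .
\]
It is constant when $h_\pm=0$. In general, the coefficient of $\xi\xi'$ in its logarithm is $\frac14\ln[(1-t_+^2)/(1-t_-^2)]$, which takes every sufficiently small value for suitable small $h_\pm$. The coefficients of $\xi$ and $\xi'$ are then small, and can be adjusted by the fields at $x'$ and $y'$. Thus fields in $[-1,1]$ produce, up to a constant factor, any function $F(\xi,\xi')$ sufficiently close to $1$.

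Summing $F(\xi,\xi')e^{\beta z_x\xi+\beta z_y\xi'}$ over $\xi,\xi'$ gives a constant multiple of $F(z_x\tanh\beta,z_y\tanh\beta)$. This linear operation on functions on $\{\pm1\}^2$ is invertible and fixes constants. Both assertions follow.
\end{proof}

\end{document}
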